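# On the sample sizes needed to learn matrices with orthogonal columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples are saved by knowing that $T\le d$ linear models in $\mathbb R^d$ are mutually orthogonal, when model $t$ is observed without noise on $n_t$ independent standard Gaussian samples of its own. Identifiability forces the deficits $d-n_t$ to satisfy Landau's inequalities for the scores of a tournament. Conversely, for any fixed $\varepsilon>0$, if these inequalities hold with $\varepsilon T$ samples per task to spare, a polynomial-time algorithm recovers all the models with probability tending to one as $T\to\infty$. With equal sample sizes it saves about $T/2$ samples per task, whereas convex penalties that agree with the Frobenius norm on matrices with orthogonal columns save at most about $T/4$.

## 1 Introduction

Prior knowledge that several linear models are orthogonal has been used in hierarchical classification [18] and in the joint learning of unrelated tasks [16]. It is usually encoded in a penalty. Xiao et al. [18] penalize absolute inner products and add a ridge term to obtain convexity, and [11] develop the convex analysis of such penalties. Vervier et al. [17] identify the tightest convex choice, an atomic norm, and find in simulations that non-convex penalties do better at low noise. This leaves open how much data orthogonality can replace, and whether an efficient method can collect the whole benefit.

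The closest guarantees concern matrix sensing, where every measurement involves the entire matrix. There, [6] recover a $d\times d$ orthogonal matrix from about $3d^2/4$ Gaussian measurements by convex programming, although it has only about $d^2/2$ parameters. For other rotationally invariant priors, [15] combine approximate message passing [9] with spectral denoisers [5] and observe numerically that it reaches the Bayes risk, whose formula is proved in [19]. These analyses reduce to a single effective noise level. In multitask learning, each sample involves one column and the tasks have different amounts of data. There is then one noise level per task, and the threshold becomes a region of $\mathbb R^T$.

In this work we determine that region for noiseless, independent Gaussian designs, up to $\varepsilon T$ samples per task, and show that all of it is attainable in polynomial time as $T\to\infty$ (Theorems 1 and 2). The main new ingredient is an inequality valid in every dimension. When a uniformly random matrix with orthonormal columns is observed in Gaussian noise whose level depends on the column, *every column* can be estimated almost as well as if the tangent space at the truth were known, however large the noise (Theorem 3). This also gives an error bound for noisy regression (Theorem 4). Finally, for equal sample sizes and unit columns, we show that the atomic norm of [17] obtains half of the possible saving, and that the convex penalties of [18] save at most $3\log T$ samples per task (Theorem 5).

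## 2 A tournament condition on the sample sizes

Let $T\le d$ and let $\mathcal O$ be the set of $d\times T$ matrices with pairwise orthogonal columns. We wish to learn $W=(w_1,\dots,w_T)\in\mathcal O$, whose columns are nonzero and have unknown norms, from
$$y_t=X_tw_t,\qquad t=1,\dots,T. \tag{1}$$
The matrices $X_t\in\mathbb R^{n_t\times d}$ are independent, with i.i.d. $\mathcal N(0,1)$ entries. Separate designs matter: with a common design and fewer than $d$ samples, reflection across its row space would preserve both the data and orthogonality.

Put $k_t=d-n_t$, $\delta_t=n_t/d$ and $\beta=T/d$. We write $\|\cdot\|$ for the Euclidean and operator norms. "With high probability" (w.h.p.) means with probability tending to one as $T\to\infty$, uniformly in everything except the constants declared fixed. We use freely Gaussian concentration, the Gaussian Poincaré inequality and the usual bounds on extreme singular values [7].

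Consider the condition
$$\sum_{t\in A}(k_t+\varepsilon T)\le\binom{|A|}2+|A|(T-|A|)\qquad\text{for all }A\subseteq\{1,\dots,T\}. \tag{$L_\varepsilon$}$$
The right-hand side counts the pairs of tasks that meet $A$. For $\varepsilon=0$ these are Landau's inequalities [12]: each orthogonality relation can be awarded to one of its two tasks so that task $t$ receives at least $k_t$ relations.

**Theorem 1.** *If $(L_0)$ fails, then almost surely infinitely many matrices of $\mathcal O$ satisfy (1).*

*Proof.* Let $A$ violate $(L_0)$, and let $E$ be the orthogonal complement of the columns outside $A$. The families $V=(V_t)_{t\in A}$ of nonzero orthogonal vectors in $E$ form a manifold of dimension $\sum_{j=1}^{|A|}(d-T+j)>\sum_{t\in A}n_t$.

Consider the largest rank of the differential of $V\mapsto(X_tV_t)_{t\in A}$, over all points and all designs. Orthogonal maps of $E$ and column scalings act transitively, so this rank is attained at $W_A$ for some design. A nonzero minor is a polynomial in the design, so it is attained there almost surely. The rank is then constant near $W_A$ and smaller than the dimension. The constant rank theorem gives a curve of solutions. ∎

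If the deficits are a permutation of $0,\dots,T-1$, the tasks can be solved one after another by linear algebra. If all deficits are positive, no task can be solved first. Our main result shows that this costs almost nothing.

**Theorem 2.** *Fix $\varepsilon\in(0,1]$. There is a randomized polynomial-time algorithm which, for every $d\ge T$, every $W\in\mathcal O$ with nonzero columns and all sample sizes satisfying $(L_\varepsilon)$, recovers $W$ from (1) w.h.p. In particular, $n_t\ge d-T/2+2\varepsilon T$ for all $t$ suffices.*

The algorithm uses real arithmetic, Gaussian draws, a bounded number of singular value decompositions and one semidefinite program (SDP). We count these as polynomial-time operations. The proof occupies Sections 3 and 4.

We first turn $(L_\varepsilon)$ into weights on the tasks, by a quantitative form of Zermelo's argument for paired comparisons [20].

**Lemma 1.** *Under $(L_\varepsilon)$ there is $p\in[1,\bar p]^T$, with $\bar p$ depending only on $\varepsilon$, such that*
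$$\sum_{r\ne t}\frac{p_t}{p_r+p_t}\ge k_t+\frac{\varepsilon T}2\qquad\text{for all }t. \tag{2}$$

*Proof.* Let $m=\lceil4/\varepsilon\rceil$ and $s=\log(4/\varepsilon)$. Let $\theta$ minimize
$$\Psi(\theta)=\sum_{r<t}\log(e^{\theta_r}+e^{\theta_t})-\sum_t(k_t+\varepsilon T/2)\theta_t$$
on $[0,ms]^T$, and put $p_t=e^{\theta_t}$. Inequality (2) says that $\partial_t\Psi\ge0$. Suppose that $\partial_{t_0}\Psi<0$, so that $\theta_{t_0}=ms$.

One of the intervals $[(j-1)s,js)$, $1\le j\le m$, contains at most $\varepsilon T/4$ coordinates of $\theta$. The set $A=\{t:\theta_t\ge js\}$ contains $t_0$, and $\partial_t\Psi\le0$ on $A$ because $\theta_t>0$ there. Using $(L_\varepsilon)$,
$$0>\sum_{t\in A}\partial_t\Psi\ge\frac{\varepsilon T|A|}2-\sum_{t\in A,\,r\notin A}\frac{p_r}{p_r+p_t}\ge|A|\Big(\frac{\varepsilon T}2-\frac{\varepsilon T}4-Te^{-s}\Big)=0,$$
a contradiction. ∎

## 3 Denoising columns with unequal noise levels

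In this section $U$ has orthonormal columns, and we observe $Z=(z_1,\dots,z_T)$, where
$$z_t=u_t+\sqrt{v_t}\,\xi_t,\qquad \xi_t\sim\mathcal N(0,I_d/d)\ \text{independent}. \tag{3}$$
Define
$$R_t(v)=\frac1d\Big((d-T+1)v_t+\sum_{r\ne t}\frac{v_rv_t}{v_r+v_t}\Big)=\frac{v_t}d\Big(d-\sum_{r\ne t}\frac{v_t}{v_r+v_t}\Big). \tag{4}$$
This is the risk on column $t$ of weighted least squares restricted to the tangent space of $\mathcal O$ at $U$. Indeed, the column has $d-T+1$ free coordinates, and it shares with each other column one angle, which is observed twice. The function $R_t$ is homogeneous of degree one and nondecreasing in each variable.

**Theorem 3.** *Let $U$ be uniformly distributed and let $M=\mathbb E[U\mid Z]$. For all $T\le d$, all $v\in(0,\infty)^T$ and all $t$,*
$$\mathbb E\|m_t-u_t\|^2\le\Big(1+\frac1{d-T+1}\Big)R_t(v).$$

*Proof.* Take $t=T$ and put $q=d-T+1$. Let $\mathbb E'$ denote expectation given $z_1,\dots,z_{T-1}$, and let $\Sigma=\mathbb E'u_Tu_T^\top$. The estimator $\Sigma(\Sigma+\frac{v_T}dI)^{-1}z_T$ has conditional risk $\operatorname{Tr}g(\Sigma)$, where
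$$g(x)=\frac{x}{1+xd/v_T}.$$
This function is increasing, concave and at most $v_T/d$. By concavity, for any orthogonal matrix $P$,
$$\operatorname{Tr}g(\Sigma)\le\sum_{r<T}g\big((P^\top\Sigma P)_{rr}\big)+\frac{qv_T}d. \tag{5}$$

We choose $P$ from a polar decomposition of the $d\times d$ matrix
$$(z_1/v_1,\dots,z_{T-1}/v_{T-1},0,\dots,0)=PS.$$
Here $S$ is symmetric and vanishes outside its leading block of order $T-1$. The last $q$ columns of $P$ span the orthogonal complement of $z_1,\dots,z_{T-1}$. Let $\Pi$ be the projection onto that complement.

Complete $U$ to a uniform $d\times d$ orthogonal matrix $\bar U$. Given $z_1,\dots,z_{T-1}$, the matrix $O=P^\top\bar U$ has density proportional to $\exp(d\operatorname{Tr}SO)$ with respect to Haar measure. This law is invariant under permutations of the last $q$ columns. Since $S$ is symmetric, it is also invariant under *transposition*. Hence, for $r<T$,
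$$(P^\top\Sigma P)_{rr}=\mathbb E'O_{rT}^2=\frac1q\sum_{j\ge T}\mathbb E'O_{rj}^2=\frac1q\sum_{j\ge T}\mathbb E'O_{jr}^2=\frac1q\,\mathbb E'\|\Pi u_r\|^2.$$

Now $\Pi z_r=0$, so $\Pi u_r=-\sqrt{v_r}\,\Pi\xi_r$. Moreover, $\Pi$ is dominated by the projection onto the orthogonal complement of $\{z_s:s<T,\ s\ne r\}$, which has rank $q+1$ and is independent of $\xi_r$. Therefore
$$\mathbb E(P^\top\Sigma P)_{rr}\le(1+1/q)\,v_r/d.$$
Take expectations in (5), and apply Jensen's inequality and the bound $g(\kappa x)\le\kappa g(x)$ for $\kappa\ge1$. Our estimator has risk at most $(1+1/q)R_T(v)$, and so does the posterior mean. ∎

We next replace $M$ by a computable Lipschitz estimator. For a Lipschitz function $f:[0,\infty)\to[0,1]$ with $f(0)=0$, let $\eta(Z)$ be obtained by applying $f$ to the singular values of $B=Z\operatorname{diag}(v)^{-1}$. Its columns have norm at most one. It is Lipschitz in $B$ for the Frobenius norm, with the constant of $f$, as one sees by applying the odd extension of $f$ to the symmetric dilation of $B$. Put
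$$e_t=\mathbb E\|\eta(Z)_t-u_t\|^2,\qquad a_t=v_t^{-1/2}\,\mathbb E\,\xi_t^\top\eta(Z)_t. \tag{6}$$
By equivariance, these numbers do not depend on $U$ and are constant on the level sets of $v$.

Suppose that $f$ is fixed and the $v_t$ lie in a fixed compact subset of $(0,\infty)$. The Poincaré inequality then shows that the sum of either random variable in (6) over any set of tasks has variance $O(1)$.

**Lemma 2.** *Fix $c,\gamma>0$. Suppose that $T\le(1-c)d$, that $v\in[c,1/c]^T$, and that every level set of $v$ has at least $cd$ elements. There is a finite set $\mathcal F$ of functions as above, depending only on $c$ and $\gamma$, with the following property. If $f$ minimizes $\sum_te_t$ over $\mathcal F$ up to $o(d)$, then $e_t\le R_t(v)+\gamma$ for all $t$ when $d$ is large.*

*Proof.* Take $U$ uniform. Then $M=\nabla L(B)$, where $L(B)=d^{-1}\log\int e^{d\langle B,U\rangle}\,\mathrm dU$ is smooth, convex and orthogonally invariant on both sides.

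Write $B=\sum_ib_iP_iQ_i^\top$, with $b_1>\dots>b_T>0$ almost surely, and complete the $P_i$ to an orthonormal basis. By invariance $M=\sum_i\mu_iP_iQ_i^\top$ (see [13]), and $|\mu_i|\le1$. Differentiating along rotations of the singular vectors shows that the Hessian of $L$ has

- the eigenvalue $(\mu_i-\mu_j)/(b_i-b_j)$ in direction $P_iQ_j^\top+P_jQ_i^\top$, for $i<j\le T$;
- the eigenvalue $\mu_i/b_i$ in direction $P_jQ_i^\top$, for $i\le T<j$.

The Hessian is $d$ times the posterior covariance, so it is positive semidefinite with trace at most $dT$. Thus $1\ge\mu_1\ge\dots\ge\mu_T\ge0$ and
$$\sum_{i<j}\frac{\mu_i-\mu_j}{b_i-b_j}+(d-T)\sum_i\frac{\mu_i}{b_i}\le d^2. \tag{7}$$

Fix a mesh $s\in(0,1)$, and let $I_j=\{i:|b_i-js|<s\}$. Let $f_Z(js)$ be the mean of the $\mu_i$ over $I_j$, or zero if $j=0$ or $I_j$ is empty. Interpolate linearly. With $D_j=\sum_{i\in I_j}|\mu_i-f_Z(js)|$ we have $\sum_i|\mu_i-f_Z(b_i)|\le\sum_jD_j$. By (7), $D_0\le sd/c$.

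For $j\ge1$ with $I_j$ nonempty, let $S_j$ be the part of the first sum in (7) with both indices in $I_j$, and let $o_j$ be the oscillation of $\mu$ on $I_j$. Then $D_j\le4sS_j/|I_j|$ and $D_j\le|I_j|o_j$, so $D_j\le2\sqrt{sS_jo_j}$. The sets $I_j$ of a given parity are disjoint and $\mu$ is monotone, so $\sum S_j\le2d^2$ and $\sum o_j\le2$. By Cauchy–Schwarz, $\sum_{j\ge1}D_j\le4\sqrt s\,d$.

Round the nodal values down to multiples of $s$. W.h.p. $\|B\|$ is bounded by a constant, and then $f_Z$ belongs to a fixed finite set $\mathcal F$. Otherwise set $f_Z=0$. The resulting estimator has expected squared Frobenius distance at most $C\sqrt s\,d+o(d)$ from $M$, where $C=C(c)$. By Pythagoras, this also bounds its excess risk over $M$.

The loss of each member of $\mathcal F$ has variance $O(1)$, so the best fixed member satisfies the same bound. The excess risks of the columns are nonnegative and constant on level sets, so each is at most $C\sqrt s/c+o(1)$. Choose $s$ small and apply Theorem 3. ∎

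One simulation of (3) with a known $U$ suffices to implement this estimator. We choose the $f\in\mathcal F$ with the smallest simulated loss, and estimate $e_t$ and $a_t$ by averaging over level sets. By the variance bound, w.h.p. Lemma 2 applies to this $f$ and all the estimates are accurate to $o(1)$.

## 4 Algorithms

### 4.1 Approximate recovery by message passing

Suppose that $U$ has orthonormal columns and
$$y_t=X_tu_t+\sigma\zeta_t,\qquad\zeta_t\sim\mathcal N(0,I_{n_t})\ \text{independent}, \tag{8}$$
where $\sigma>0$ is fixed and known. Assume for now that, for a fixed $c>0$, we have $T\le(1-c)d$ and $\delta_t\in[c,1/c]$, and that each sample size is shared by at least $cd$ tasks.

Start from $\hat U^0=0$, $r_t^{-1}=0$ and $e_t^0=1$. At step $\ell$, put
$$v_t^\ell=(\sigma^2+e_t^\ell)/\delta_t.$$
A simulation at level $v^\ell$ provides a denoiser $\eta^\ell$ and estimates $e_t^{\ell+1},a_t^\ell$ of (6). Since $e_t^\ell\in[0,4]$, Lemma 2 applies with constants independent of $\ell$. We then compute
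$$r_t^\ell=\frac{y_t-X_t\hat u_t^\ell}{\sqrt{n_t}}+\frac{a_t^{\ell-1}}{\delta_t}r_t^{\ell-1},\qquad z_t^\ell=\hat u_t^\ell+\frac{X_t^\top r_t^\ell}{\sqrt{n_t}},\qquad\hat U^{\ell+1}=\eta^\ell(Z^\ell). \tag{9}$$

This is approximate message passing [9]. The analysis of [3] assumes one dense design, whereas ours has a growing number of blocks. We therefore give a proof, using Gaussian conditioning [2, 4] and a uniform bound over coefficients as in [14].

**Lemma 3.** *For each fixed $\ell$, $\ d^{-1}\sum_t\big(\|\hat u_t^\ell-u_t\|-\sqrt{e_t^\ell}\big)^2\to0$ in probability.*

*Proof.* Condition on simulations whose errors are $o(1)$. For families indexed by the tasks, write $x\simeq x'$ if $d^{-1}\sum_t\|x_t-x'_t\|^2\to0$ in probability. We mostly omit the index $t$.

The matrix $G=(X,\zeta)/\sqrt n$ has i.i.d. $\mathcal N(0,1/n)$ entries, and $(y-X\hat u^\ell)/\sqrt n=Gx^\ell$ with $x^\ell=(u-\hat u^\ell,\sigma)$. W.h.p. all the $\|G_t\|$, hence all the $\|r_t^\ell\|$, are $O(1)$. Gram–Schmidt, completed arbitrarily in degenerate cases, gives orthonormal sequences $(\phi^j)$ and $(\psi^j)$ with
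$$x^\ell=\sum_{j\le\ell}\alpha^{\ell j}\phi^j,\qquad r^\ell=\sum_{j\le\ell}\theta^{\ell j}\psi^j.$$

Reveal $G\phi^0,G^\top\psi^0,G\phi^1,\dots$ in this order, for all tasks at once. Each query is determined by the earlier answers, and the restriction of $G$ to the orthogonal complements of the earlier queries remains Gaussian. Filling in the missing directions with auxiliary Gaussian variables, we obtain $g^j\sim\mathcal N(0,I_n/n)$ and $\tilde g^j\sim\mathcal N(0,I_{d+1}/n)$. They are independent across tasks, each is independent of everything before it, and
$$G\phi^j-g^j\in\operatorname{span}(\psi^i:i<j),\qquad G^\top\psi^j-\tilde g^j\in\operatorname{span}(\phi^i:i\le j).$$
Thus $\langle\psi^i,G\phi^j\rangle$ equals $\langle\tilde g^i,\phi^j\rangle$ if $i<j$, and $\langle g^j,\psi^i\rangle$ if $i\ge j$. In each case the other of these two inner products is $\mathcal N(0,1/n)$, hence negligible. It follows that
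$$Gx^\ell\simeq\sum_{j\le\ell}\alpha^{\ell j}g^j+\sum_{i<\ell}\langle\tilde g^i,x^\ell\rangle\psi^i,\qquad G^\top r^\ell\simeq\sum_{j\le\ell}\theta^{\ell j}\tilde g^j+\sum_{i\le\ell}\langle g^i,r^\ell\rangle\phi^i. \tag{10}$$

We prove by induction that
$$r^\ell\simeq\sum_{j\le\ell}\alpha^{\ell j}g^j,\qquad\|\hat u^\ell-u\|\simeq\sqrt{e^\ell}. \tag{11}$$
This is clear for $\ell=0$. Assume it for $\ell$. The $g^j$ are nearly orthonormal, uniformly over tasks, so $\langle g^i,r^\ell\rangle\simeq\alpha^{\ell i}$ and $\|r^\ell\|\simeq\|x^\ell\|\simeq\sqrt{\delta v^\ell}$.

Let $\xi^j\sim\mathcal N(0,I_d/d)$ be $\sqrt\delta$ times the first $d$ coordinates of $\tilde g^j$. Let $\omega_t\in\mathbb R^{\ell+1}$ be a unit vector in the direction of $(\theta_t^{\ell j})_j$. The second relation in (10) gives $Z^\ell\simeq Z(\omega)$, where
$$Z(\omega)_t=u_t+\sqrt{v_t^\ell}\sum_{j\le\ell}\omega_t^j\xi_t^j.$$

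For deterministic $\omega$, the matrix $Z(\omega)$ follows (3). Let $F(\omega)$ be the vector of the $O(d)$ numbers
$$\|\eta^\ell(Z(\omega))_t-u_t\|\qquad\text{and}\qquad\langle\bar\xi_t^j,\eta^\ell(Z(\omega))_t\rangle,$$
where $\bar\xi_t^j$ is the projection of $\xi_t^j$ onto the ball of radius 2. W.h.p. no $\xi^j_t$ is changed by this projection.

The vector $F(\omega)$ is an $O(1)$-Lipschitz function of $\xi$, so each coordinate has variance $O(1/d)$. By (6), the means are respectively $\sqrt{e_t^{\ell+1}}+o(1)$ and $\omega_t^j\sqrt{v_t^\ell}\,a_t^\ell+o(1)$. For fixed $\tau>0$ and large $d$, concentration gives
$$\mathbb P\big(\|F(\omega)-\mathbb EF(\omega)\|>\tau\sqrt d\big)\le e^{-c'\tau^2d^2}.$$
The possible $\omega$ have a $\tau$-net of size $e^{O(d)}$ for the distance $\max_t\|\omega_t-\omega'_t\|$. Passing to the net changes $F$ and the stated means by $O(\tau\sqrt d)$, w.h.p. Since $\tau$ is arbitrary, the approximation is uniform in $\omega$ and applies to our random $\omega$.

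This proves the second part of (11) for $\ell+1$. Since $\langle\tilde g^i,x^0\rangle\simeq0$, it also gives $\langle\tilde g^i,x^{\ell+1}\rangle\simeq-\theta^{\ell i}a^\ell/\delta$ for $i\le\ell$. By (10),
$$Gx^{\ell+1}\simeq\sum_{j\le\ell+1}\alpha^{\ell+1,j}g^j-\frac{a^\ell}\delta r^\ell.$$
The last term cancels in (9), which proves the first part. ∎

We can now drop the temporary assumptions.

**Theorem 4.** *Fix $\sigma>0$ and $c\in(0,1)$. In model (8), suppose that $\delta_t\in[c,1/c]$ and that some $p\in(0,1/c]^T$ satisfies*
$$\sigma^2+R_t(p)\le(1-c)\delta_tp_t\qquad\text{for all }t.$$
*A polynomial-time algorithm, which does not need $p$, returns $\hat U$ such that w.h.p.*
$$\|\hat u_t-u_t\|^2\le\delta_tp_t-\sigma^2$$
*for all but $cd$ tasks. This remains true if the $y_t$ undergo arbitrary perturbations whose norms are uniformly $o(\sqrt d)$.*

*Proof.* We may assume $T>cd$. Put $s=c^2/8$ and discard samples to make each $n_t$ a multiple of $\lceil sd\rceil$. At most $1/(cs)$ distinct sizes remain. Set aside $\lceil sd/2\rceil$ tasks, and then every task whose size is shared by fewer than $cs^2d/4$ of the remaining tasks. This removes at most $sd$ tasks, for which we output zero. The reduced problem, denoted by primes, satisfies the assumptions of Lemma 3 with a smaller constant.

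By (4), $R'_t(p)\le R_t(p)+sp_t$. Also $\delta'_t\ge\delta_t-s$ and $s\le c\delta_t/8$. Hence $\sigma^2+R'_t(p)\le(1-3c/4)\delta'_tp_t$. In particular $\delta'_tp_t\ge\sigma^2$, and with $\gamma=c\sigma^2/4$,
$$\sigma^2+\gamma+R'_t(p)\le(1-c/2)\delta'_tp_t.$$

Run (9), using Lemma 2 with accuracy $\gamma/2$. If $v^\ell\le\lambda p$ with $\lambda\ge1$, monotonicity and homogeneity give, w.h.p.,
$$\delta'_tv_t^{\ell+1}=\sigma^2+e_t^{\ell+1}\le\sigma^2+\gamma+\lambda R'_t(p)\le\lambda(1-c/2)\delta'_tp_t.$$
Since $v^0\le(1+\sigma^{-2})p$, after a fixed number of steps $v^\ell\le(1-c/2)p$. Then $e_t^\ell\le\delta_tp_t-\sigma^2-c\sigma^2/2$, and Lemma 3 gives the claimed bound for all but $o(d)$ of the retained tasks.

Finally, w.h.p. the iterates are $O(1)$-Lipschitz functions of $(y_t/\sqrt{n_t})_t$, which covers the perturbations. ∎

For equal sample sizes $n$, put $D=d-(T-1)/2$ and suppose that $n/D$ is bounded and stays away from one on the upper side. A constant vector $p$ and a small $c$ give a bound arbitrarily close to $\sigma^2D/(n-D)$. This is the asymptotic error of ordinary least squares in dimension $D$ instead of $d$.

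### 4.2 Exact recovery by one semidefinite program

We use a block form of Gordon's inequality, which also appears in [8].

**Lemma 4.** *Let $\Gamma_t$ be independent standard Gaussian matrices and $g_t,g'_t$ independent standard Gaussian vectors, $t\le T$. Let $x=(x_t)$ and $\lambda=(\lambda_t)$ range over compact sets on which $\sum_t\|x_t\|\|\lambda_t\|\le\kappa$, and put*
$$\Phi=\min_x\max_\lambda\sum_t\big(\|x_t\|\,g_t^\top\lambda_t+\|\lambda_t\|\,g_t'^\top x_t\big).$$
*For $\tau\ge0$, with probability at least $1-e^{-\tau^2/2}$,*
$$\min_x\max_\lambda\sum_t\lambda_t^\top\Gamma_tx_t\ge\mathbb E\Phi-\kappa\big(\sqrt{2\log2T}+\tau\big).$$

*Proof.* Add $\sum_t\gamma_t\|x_t\|\|\lambda_t\|$ to the bilinear process, with independent standard Gaussian $\gamma_t$. Its covariance then exceeds that of the process defining $\Phi$ by
$$\sum_t\big(\|x_t\|\|x'_t\|-x_t^\top x'_t\big)\big(\|\lambda_t\|\|\lambda'_t\|-\lambda_t^\top\lambda'_t\big).$$
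This is nonnegative and vanishes when $x=x'$. Under these two conditions, Gordon's theorem [10] states that its expected min-max is at least $\mathbb E\Phi$. Removing the added term costs at most $\kappa\,\mathbb E\max_t|\gamma_t|$. Conclude by concentration, since the bilinear min-max is $\kappa$-Lipschitz. ∎

Let $U$ be $W$ with its columns normalized. The kernels of the $X_t$ are independent uniform subspaces. We realize them as the ranges of independent standard Gaussian matrices $N_t$ with $\max(k_t,0)$ columns. The matrices $U^\top N_t$ are then standard Gaussian too.

**Lemma 5.** *Under $(L_\varepsilon)$ there are $c_1\in(0,\varepsilon/4]$ and $c_2\in(0,1]$, depending only on $\varepsilon$, such that the following holds w.h.p. For every set $A$ of at least $(1-c_1)T$ tasks and every $H=(h_t)_{t\in A}$ with $X_th_t=0$, there is a symmetric matrix $\Lambda$ with zero diagonal and $\|\Lambda\|\le1$ such that*
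$$\langle\Lambda,U_A^\top H\rangle\ge c_2\sqrt\beta\sum_{t\in A}\|h_t\|.$$

*Proof.* Fix $A$ with $|A|\ge(1-\varepsilon/4)T$, containing a task with $k_t>0$. Apply Lemma 4 with $\Gamma_t=U_A^\top N_t$, with $\sum_t\|x_t\|=1$, and with $\lambda_t$ the columns of a matrix $\Lambda$ as in the statement. Here $\kappa=1$, and $\Phi\ge0$ because $\Lambda=0$ is allowed.

Take $p$ from Lemma 1, write $g_{rt}$ for entry $r$ of $g_t$, and put
$$\Lambda^0_{rt}=\frac{\sqrt{p_t}\,g_{rt}+\sqrt{p_r}\,g_{tr}}{p_r+p_t}\quad(r\ne t),\qquad \Lambda^0_{tt}=0.$$
The entries above the diagonal are independent with variances $1/(p_r+p_t)\le1/2$, so $\|\Lambda^0\|\le2\sqrt T$ w.h.p. By (2),
$$D_t:=\sum_{r\in A\setminus\{t\}}\frac{p_t}{p_r+p_t}\ge k_t+\frac{\varepsilon T}4.$$
We have $\mathbb E\,g_t^\top\lambda_t^0=D_t/\sqrt{p_t}$ and $\mathbb E\|\lambda_t^0\|^2=D_t/p_t$. By Bernstein's inequality, w.h.p. and for all $t\in A$ with $k_t>0$,
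$$g_t^\top\lambda_t^0-\|\lambda_t^0\|\|g'_t\|\ge\frac{D_t-\sqrt{D_tk_t}}{\sqrt{p_t}}-o(T)\ge\frac{\varepsilon T}{8\sqrt{\bar p}}-o(T).$$

Taking $\Lambda=\Lambda^0/(2\sqrt T)$ shows that $\mathbb E\Phi\ge3c'\sqrt T$ for some $c'=c'(\varepsilon)\in(0,1]$ and all large $T$. By Lemma 4, the bilinear min-max is at least $c'\sqrt T$, except with probability $e^{-c'^2T/2}$. For small $c_1$ this survives a union bound over all $A$ with $|A|\ge(1-c_1)T$. Finally, w.h.p. $\|N_t\|\le3\sqrt d$ for all $t$. Writing $h_t=N_tx_t$ gives the claim with $c_2=c'/3$. ∎

*Proof of Theorem 2.* Keep at most $2d$ samples per task, which preserves $(L_\varepsilon)$, and reserve $\lceil\sqrt T\rceil$ of them for validation. After halving $\varepsilon$, we may assume that the training samples, still denoted $(X_t,y_t)$, satisfy $(L_\varepsilon)$. Its singleton inequalities give $n_t\ge d-T+\varepsilon T\ge\varepsilon d$.

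Multiply all responses of task $t$ by $\sqrt{n_t}/\|y_t\|$. It now suffices to recover $W'=U\operatorname{diag}(\rho)$, where $\rho_t=\sqrt{n_t}/\|X_tu_t\|$. W.h.p.,
$$\|W'-U\|=\max_t|\rho_t-1|=O\big(\sqrt{\log T/d}\big)=o(\sqrt\beta). \tag{12}$$
We first compute from the training samples a matrix $\hat U$ such that, w.h.p.,
$$\|\hat u_t-w'_t\|\le c_2\sqrt\beta/4\quad\text{for all but }c_1T\text{ tasks}. \tag{13}$$
There are two cases, separated by a small constant $\beta_0=\beta_0(\varepsilon)$.

**Few tasks: $\beta\le\beta_0$.** Let $\Pi_t$ be the projection onto $\ker X_t$, and let $E$ have columns $\Pi_tu_t$. The minimum-norm interpolators form the matrix $\tilde W=(U-E)\operatorname{diag}(\rho)$. Among the matrices $V$ that fit the training data, let $\hat U$ minimize the Frobenius norm of
$$\mathcal R(V)=\operatorname{off}(\tilde W^\top V+V^\top\tilde W-\tilde W^\top\tilde W),$$
where $\operatorname{off}$ deletes the diagonal. This is a linear least-squares problem.

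A uniform projection of rank at most $T$ has norm at most $C\sqrt\beta$ on a fixed subspace of dimension at most $T$, except with probability exponentially small in $T$. In particular, w.h.p. $\alpha_t=\|\Pi_tu_t\|^2=O(\beta)$ for all $t$. We can write
$$\Pi_tu_t=\alpha_tu_t+\sqrt{\alpha_t-\alpha_t^2}\;o_t,$$
with $o_t$ independent and uniform on the unit spheres of the spaces $u_t^\perp$. Representing the $o_t$ as normalized projected Gaussian vectors shows that their matrix has norm $O(1)$ w.h.p. Thus $\|E\|=O(\sqrt\beta)$.

The matrix $E_{-t}$ obtained by deleting column $t$ is independent of $\Pi_t$. Hence w.h.p. $\|\Pi_tE_{-t}\|=O(\beta)$ for all $t$. Each column of
$$\mathcal R(W')=-\operatorname{diag}(\rho)\operatorname{off}(E^\top E)\operatorname{diag}(\rho)$$
therefore has norm $O(\beta^{3/2})$.

Apply Lemma 5 to $H=\hat U-W'$, with $A$ the set of all tasks. Using (12), the zero diagonal of $\Lambda$ and $\|\Lambda\|_F\le\sqrt T$, we get
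$$\big(c_2\sqrt\beta-O(\beta)-o(\sqrt\beta)\big)\sum_t\|h_t\|\le\langle\Lambda,\tilde W^\top H\rangle=\tfrac12\langle\Lambda,\mathcal R(\hat U)-\mathcal R(W')\rangle=O(T\beta^{3/2}).$$
The implied constants do not depend on $\beta_0$. For small $\beta_0$ this gives $\sum_t\|h_t\|=O(T\beta)$, and (13) follows from Markov's inequality.

**Many tasks: $\beta>\beta_0$.** Put $\varepsilon_0=\varepsilon\beta_0$. By (2), (4) and $\delta_t\le2$,
$$R_t(p)\le(\delta_t-\varepsilon_0/2)p_t\le(1-\varepsilon_0/4)\delta_tp_t.$$
Choose
$$\nu=\frac{c_2^2\beta_0}{50\bar p},\qquad\sigma^2=\frac{\varepsilon\varepsilon_0\nu}8,\qquad c=\min(\varepsilon_0/8,\ c_1\beta_0).$$
Then $\nu p$ satisfies the hypothesis of Theorem 4. Add artificial noise of variance $\sigma^2$ to a copy of the training responses. By (12), the result is an admissible perturbation of (8). Theorem 4 gives $\|\hat u_t-u_t\|^2\le2\nu\bar p\le c_2^2\beta/25$ for all but $cd\le c_1T$ tasks. With (12), this proves (13).

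**From approximate to exact recovery.** Let $A$ be the set of tasks for which the root mean square validation residual of $\hat u_t$ is at most $c_2\sqrt\beta/3$. By chi-square concentration, these residuals are $(1+o(1))\|\hat u_t-w'_t\|$, uniformly in $t$. So w.h.p. $|A|\ge(1-c_1)T$, and $\|\hat u_t-w'_t\|\le c_2\sqrt\beta/2$ on $A$.

Define
$$\Theta(V)=\min\{\operatorname{Tr}D:\ D\text{ diagonal},\ D\succeq V^\top V\},$$
and solve
$$\min_V\ \Theta(V)-2\langle\hat U_A,V\rangle\quad\text{subject to}\quad X_tV_t=X_tw'_t\quad(t\in A). \tag{14}$$
The right-hand sides are the rescaled responses, and a Schur complement makes (14) an SDP.

Let $V=W'_A+H$ be feasible and take $\Lambda$ from Lemma 5, which holds for all $A$ simultaneously. The matrix $I+\Lambda$ is positive semidefinite with unit diagonal, and $W_A'^\top W'_A$ is diagonal. Therefore
$$\Theta(V)\ge\langle I+\Lambda,V^\top V\rangle\ge\Theta(W'_A)+2\langle W'_A,H\rangle+2\langle\Lambda,W_A'^\top H\rangle.$$
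By (12), the objective at $V$ exceeds its value at $W'_A$ by at least
$$2\Big(c_2\sqrt\beta-o(\sqrt\beta)-\max_{t\in A}\|\hat u_t-w'_t\|\Big)\sum_{t\in A}\|h_t\|\ge\frac{c_2\sqrt\beta}2\sum_{t\in A}\|h_t\|. \tag{15}$$
Thus $W'_A$ is the unique solution of (14).

Each remaining column lies in the orthogonal complement of the columns in $A$. This space is now known and has dimension $d-|A|\le n_t$. Almost surely $X_t$ is injective on it, for all of the finitely many possible $A$. A linear system therefore gives $w'_t$. ∎

Inequality (15) also controls the error when the SDP is solved approximately. The use of an anchor in a convex program follows [1]. For two columns, $\Theta$ is the squared atomic norm computed in [17], and in general (14) is one proximal step on the non-convex penalty $\Theta(V)-\|V\|_F^2$.

## 5 The price of convexity

We now let $n_t=d-k$ for all $t$, and compare Theorem 2 with
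$$\min_V\ \Omega(V)\quad\text{subject to}\quad X_tV_t=y_t\quad(t=1,\dots,T). \tag{16}$$
The atomic norm $\Omega_{\mathcal O}$ of [17] has unit ball $\operatorname{conv}\{V\in\mathcal O:\|V\|_F=1\}$. The penalty of [18] is given by $\Omega_K(V)^2=\sum_{r,t}K_{rt}|V_r^\top V_t|$, where $K$ is deterministic, symmetric and entrywise nonnegative, with positive diagonal. The constant $1/4$ below has the same origin as the $3/4$ of [6]: the semidefinite cone captures half the energy of a symmetric Gaussian matrix.

**Theorem 5.** *Fix $\varepsilon>0$. Each of the following holds w.h.p.*

*(a) If $k\ge(1/4+\varepsilon)T$, then $W$ does not solve (16) for any convex $\Omega$ that equals the Frobenius norm on $\mathcal O$.*

*(b) If $k\le(1/4-\varepsilon)T$ and $W$ has unit columns, then $W$ is the unique solution for $\Omega=\Omega_{\mathcal O}$.*

*(c) If $k\ge3\log T$, $W$ has unit columns and $\Omega_K^2$ is convex, then $W$ does not solve (16) for $\Omega=\Omega_K$.*

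*Proof.* For a standard Gaussian $T\times T$ matrix $G$, let $B(G)$ be the positive part of $(G+G^\top)/2$, with columns $b_t$. This map is 1-Lipschitz, and symmetry gives $\mathbb E\|b_t\|^2=(T+1)/4$. So w.h.p. $\|B\|\le2\sqrt T$ and, uniformly in $r,t$,
$$\|b_t\|=\tfrac12\sqrt T+O(\sqrt{\log T}),\qquad B_{tt}-B_{rr}=O(\sqrt{\log T}). \tag{17}$$

(a) Apply Lemma 4 to the matrices $N_t^\top U$. Minimize over the columns $s_t$ of matrices $S\succeq0$ with $\sum_t\|s_t\|=1$, and maximize over $\|\lambda_t\|\le1$. Again $\Phi\ge0$. Let $G'$ have columns $g'_t$. Then $\langle G',S\rangle\ge-\langle B(-G'),S\rangle$. Taking $\lambda_t=g_t/\|g_t\|$ and using (17), w.h.p.
$$\Phi\ge\sqrt k-\tfrac12\sqrt T-O(\sqrt{\log T}).$$
Hence the bilinear min-max is positive w.h.p.

It follows that no nonzero $S\succeq0$ is orthogonal to the subspace $\{U^\top H+H^\top U:X_th_t=0\text{ for all }t\}$. By separation, this subspace contains a negative definite matrix. A small multiple of the corresponding $H$ satisfies $\theta:=\|U+H\|<1$.

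Write $W=UD$ with $D$ diagonal. The matrix $(U+H)D$ is feasible. The operator norm ball is the convex hull of the matrices $U'$ with orthonormal columns, so $(U+H)D$ is a convex combination of matrices $\theta U'D\in\mathcal O$. Therefore $\Omega((U+H)D)\le\theta\|W\|_F<\Omega(W)$.

(b) We may assume $k>0$. Apply Lemma 4 to $U^\top N_t$, with $\sum_t\|x_t\|=1$. Let the $\lambda_t$ be the columns of a correlation matrix $C$ with $\|C\|\le\kappa$, where $\kappa$ is a large absolute constant.

Let $G$ have columns $g_t$ and put $B=B(G)$. The antisymmetric part of $G$ is independent of $B$, so w.h.p. $g_t^\top b_t=\|b_t\|^2+o(T)$ for all $t$. The number $m=\max_tB_{tt}$ is of order $\sqrt T$, because $\|b_t\|^2/\|B\|\le B_{tt}\le\|B\|$. Raise all diagonal entries of $B$ to $m$ and divide by $m$. By (17), this gives an admissible $C$, and w.h.p.
$$\Phi\ge\big(T/4-\sqrt{kT}/2-o(T)\big)/m\ge c(\varepsilon)\sqrt T.$$
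The choice $C=I$ shows that the negative part of $\Phi$ has second moment $O(T)$. Thus $\mathbb E\Phi\ge c(\varepsilon)\sqrt T/2$ for large $T$.

By Lemma 4, w.h.p. every nonzero feasible perturbation $H$ has $\langle C,U^\top H\rangle>0$ for some correlation matrix $C$. The seminorm $V\mapsto\|VC^{1/2}\|_F$ equals one on the atoms, so
$$\Omega_{\mathcal O}(U+H)^2\ge\|(U+H)C^{1/2}\|_F^2>T=\Omega_{\mathcal O}(U)^2.$$

(c) As in [18], consider a matrix whose columns have pairwise negative inner products. Near it, $\Omega_K^2$ is a quadratic form. Its convexity under a common translation of the columns gives $\sum_tK_{tt}\ge\sum_t\sum_{r\ne t}K_{rt}$. So some $t$ satisfies $\sum_{r\ne t}K_{rt}\le K_{tt}$.

The vectors $\gamma_r=N_t^\top u_r$ are i.i.d. $\mathcal N(0,I_k)$. Move column $t$ alone, in the feasible direction $-N_t\gamma_t/\|\gamma_t\|$. The directional derivative of $\Omega_K^2$ is at most
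$$2K_{tt}\Big(-\|\gamma_t\|+\max_{r\ne t}\frac{|\gamma_r^\top\gamma_t|}{\|\gamma_t\|}\Big).$$
W.h.p. $\|\gamma_t\|\ge(1-o(1))\sqrt{3\log T}$ and the maximum is at most $(1+o(1))\sqrt{2\log T}$. The derivative is then negative. ∎

## 6 Conclusion

For many orthogonal tasks with noiseless, independent Gaussian designs, each orthogonality relation is worth one sample to leading order, and that sample can be credited to either of its two tasks. Every allocation of these credits can be exploited in polynomial time, up to $\varepsilon T$ samples per task. With equal sample sizes and unit columns, the tightest convex penalty obtains half of this saving, which supports the case made in [17] for non-convex methods.

The guarantees are asymptotic, their constants deteriorate quickly as $\varepsilon\to0$, and we have not tested the algorithm numerically. It remains open whether the slack $\varepsilon T$ can be removed, whether iteration (9) attains the minimax risk under noise, and what happens when only some pairs of tasks are orthogonal, as in a hierarchy.
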